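# The Exact Step-Size Condition and Exit Time for Minimum Classification Error Learning of a One-Dimensional Gaussian Classifier

Claude

*Autonomous unpublished manuscript*

***Abstract*—Afify, Li, and Jiang studied minimum classification error learning by generalized probabilistic descent (MCE/GPD) for the two means of a one-dimensional Gaussian classifier. Their convergence theorem concerns a deterministic approximation of the algorithm. We analyze the stochastic algorithm itself, run on independent samples. The true class densities need not be Gaussian. We require that they be smooth, have finite fourth moments, and cross once and transversally after weighting by the priors. Suppose that the initial smoothed error is below the error of the best constant decision, and that the step sizes are nonincreasing and nonsummable. Then the error converges to the Bayes error with positive probability if and only if $\epsilon_n=o(n^{-1/5}(\log n)^{-4/5})$. Under this condition the probability tends to one as the schedule is scaled down. With a constant step size $\epsilon$, convergence has probability zero. As $\epsilon\to0$, the threshold enters a small fixed neighborhood of its optimum within $O(1/\epsilon)$ iterations and leaves it after $(c+o(1))\epsilon^{-5}\log^{-4}(1/\epsilon)$ iterations, in probability. We identify the constant $c$ and the exact rate at which the means drift apart on convergent runs.**

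***Index Terms*—Convergence analysis, exit time, generalized probabilistic descent, mean drift, minimum classification error, stochastic approximation.**

## I. Introduction

MCE/GPD trains a classifier by stochastic gradient descent on a smoothed count of its errors [10]. Its classical justification gives convergence to a local minimum of the smoothed error under regularity conditions. Even for two Gaussian classes, however, the smoothed error approaches its infimum only as the model means separate to infinity. The behavior of the resulting classifier therefore needs its own analysis.

The closest earlier work is that of Afify, Li, and Jiang [1], who considered two equiprobable Gaussian classes on the line. Following [3], they replaced the random means by their expected values and obtained a deterministic recursion. Their Theorem 1 states that, for a small constant step size, the threshold in this recursion converges to its optimal value, and it estimates the number of iterations required. They also observed that the means keep separating, named this *mean drift*, and related it to a growing variance of the threshold update. Their analysis leaves open whether the actual algorithm converges in spite of this growing noise.

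We answer that question, allowing unequal priors, non-Gaussian data, and a general smoothing function. Under the assumptions and the initialization condition of Section II, the results are as follows.

- **A necessary and sufficient step-size condition.** For nonincreasing, nonsummable step sizes, the algorithm reaches the Bayes error in the limit with positive probability exactly when $\epsilon_n=o(n^{-1/5}(\log n)^{-4/5})$. Scaling such a schedule down makes the probability arbitrarily close to one.
- **The rate of mean drift.** On almost every convergent run, the distance between the means is asymptotic to an explicit constant times $(\sum_{k<n}\epsilon_k)^{1/4}$.
- **The exit time for a constant step size.** As $\epsilon\to0$, the threshold stays near its optimum from a time of order $1/\epsilon$ until a time of order $\epsilon^{-5}\log^{-4}(1/\epsilon)$, with high probability. We obtain the leading constant of the latter time.

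The proofs use the differential equation method of stochastic approximation [2], exponential drift estimates [9], and almost supermartingales [15]. The potential that governs the exit time is a quasipotential in the sense of Freidlin and Wentzell [7]; see [12] for large deviations in stochastic approximation. The additional difficulty here is that the noise level is unbounded and is set by the iterates themselves.

Section II defines the algorithm, and Section III states the results. Section IV evaluates them for Gaussian classes and corrects the rate given in [1]. Section V discusses related algorithms, and Section VI concludes. The proofs of the general results are in the appendices.

## II. Algorithm Formulation

Class $j\in\{0,1\}$ has prior $P_j>0$ and density $p_j$ on the real line. Put $q_j=P_jp_j$ and $g=q_1-q_0$. The label is $y=1$ for class 1 and $y=-1$ for class 0. Each iteration uses a new independent sample $(x,y)$.

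The classifier models class $j$ by $\mathcal N(\mu_j,\sigma^2)$, with $\sigma$ fixed. We take $\sigma=1$, which amounts to measuring lengths in units of $\sigma$ and step sizes in units of $\sigma^2$. Define the separation $w=\mu_1-\mu_0$ and the threshold $t=(\mu_1+\mu_0)/2$. The model's log-likelihood ratio is $s=w(x-t)$, and class 1 is chosen when $s>0$.

The smoothed loss is $\ell(-ys)$, where $\ell$ is a distribution function with density $K$. A gradient step of size $\epsilon_n$ is

$$
\mu_1\leftarrow\mu_1+\epsilon_nyK(s)(x-\mu_1),\qquad
\mu_0\leftarrow\mu_0-\epsilon_nyK(s)(x-\mu_0).\tag{1}
$$

When $K$ is the standard normal density $\phi$ and the step is constant, this is equation (5) of [1]. In our coordinates,

$$
w_{n+1}=w_n+2\epsilon_nyK(s)(x-t_n),\qquad
t_{n+1}=t_n-\tfrac12\epsilon_nw_nyK(s),\qquad s=w_n(x-t_n).\tag{2}
$$

The algorithm commutes with translations, so we place the Bayes threshold at the origin. We assume throughout:

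- **(A1)** $q_0,q_1$ are bounded and have bounded continuous derivatives, and $Ex^4<\infty$.
- **(A2)** $xg(x)>0$ for $x\ne0$, and $g'(0)>0$.
- **(A3)** $K$ is continuous, positive, and even, and $K(s)\le Ce^{-c|s|}$ for some $c,C>0$.
- **(A4)** The step sizes are deterministic, positive, and bounded, and $S_n=\sum_{k<n}\epsilon_k\to\infty$.

These assumptions force $q_0(0)=q_1(0)>0$, since otherwise both derivatives would vanish at the origin. Fix any interval $J=[-\delta_0,\delta_0]$, $\delta_0>0$, on which $q_0,q_1,g'$ are positive.

Let $e_B$ be the Bayes error. For $w>0$ the true error is $e_B+\int_0^tg$. For $w\le0$ it is at least $\min(P_0,P_1)>e_B$. Hence the true error converges to $e_B$ exactly on the event

$$
\Omega^*=\{t_n\to0,\ \text{and } w_n>0\text{ for all large }n\}.
$$

The smoothed error is

$$
L(w,t)=P_1-\int g(x)\,\ell(w(x-t))\,dx.\tag{3}
$$

We call the initial point *admissible* if

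$$
L(w_0,t_0)<\min(P_0,P_1).\tag{4}
$$

For equal priors, (4) is equivalent to $w_0>0$ (Appendix A), which is the initialization assumed in [1].

## III. Algorithm Analysis

We first treat the averaged dynamics, which describe the initial phase of learning. We then turn to the stochastic recursion (2), first with general schedules and then with a constant step size.

### A. Transient Analysis

Define

$$
A(w,t)=\partial_tL=wE[yK(s)],\qquad B(w,t)=-\partial_wL=E[yK(s)(x-t)].\tag{5}
$$

The approximation studied in [1] is the averaged recursion

$$
\bar w_{n+1}=\bar w_n+2\epsilon B(\bar w_n,\bar t_n),\qquad
\bar t_{n+1}=\bar t_n-\tfrac12\epsilon A(\bar w_n,\bar t_n).\tag{6}
$$

It is the Euler scheme of the flow

$$
dw/dS=2B(w,t),\qquad dt/dS=-\tfrac12A(w,t).\tag{7}
$$

The speed of the mean drift is governed by the constant

$$
\beta=8g'(0)\int s^2K(s)\,ds.\tag{8}
$$

***Proposition 1:*** Fix an admissible initial point.

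(a) The solution of (7) exists for all $S\ge0$ and has $w(S)>0$. Moreover, $w(S)\to\infty$ and $t(S)\to0$.

(b) For every sufficiently small $\epsilon$, recursion (6) satisfies $\bar t_n\to0$ and $\bar w_n\sim(\beta\epsilon n)^{1/4}$.

The proof is in Appendix A. Part (b) extends the convergence statement of [1] to data for which the Gaussian model is wrong.

### B. Convergence Analysis

For the actual algorithm, the relevant condition is

$$
\epsilon_n=o\big(n^{-1/5}(\log n)^{-4/5}\big).\tag{9}
$$

We measure the size of a schedule by

$$
h=\sup_nh_n,\qquad h_n=\epsilon_n(1+S_n)^{1/4}\log(e+S_n).\tag{10}
$$

Under (9) we have $S_n=O(n^{4/5}(\log n)^{-4/5})$, so $h_n\to0$ and $h<\infty$. Multiplying the schedule by $a\in(0,1]$ multiplies $h$ by at most $a$.

***Theorem 1:*** Under (A1)–(A4), algorithm (2) has the following properties.

(a) If the step sizes are nonincreasing and the initial point is admissible, then $\Pr(\Omega^*)>0$ if and only if (9) holds. If a nonincreasing schedule violates (9), then $\Pr(\Omega^*)=0$ for every initial point.

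(b) For each admissible initial point there is a constant $C$, independent of the schedule, such that $\Pr(\Omega^*)\ge1-Ch$ for every schedule satisfying (9).

(c) For every initial point, $w_n\sim(\beta S_n)^{1/4}$ almost surely on $\Omega^*$.

Part (c) is proved in Appendix B, and parts (a) and (b) in Appendix D.

For $\epsilon_n=\epsilon(n+1)^{-p}$ with $0\le p\le1$, the condition is $p>1/5$. The usual requirement $\sum\epsilon_n^2<\infty$ is therefore stronger than necessary. On the other hand, no constant step size gives convergence, however small it is.

The exponents have a simple informal explanation. By (2), the jumps of the threshold have size about $\epsilon_nw_n$. An excursion of fixed length against the restoring force then occurs at a rate of roughly $\exp(-c/(\epsilon_nw_n))$ per unit of $S$. Excursions of every length cease when $\epsilon_nw_n\log S_n\to0$. With $w_n$ of order $S_n^{1/4}$, this is (9).

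### C. Exit Time Analysis

Now let $\epsilon_n=\epsilon$. For $t\in J$ define

$$
\Gamma(t,\nu)=\frac1\nu\int\Big[q_1(t)\big(e^{-\nu K(s)/2}-1\big)+q_0(t)\big(e^{\nu K(s)/2}-1\big)\Big]ds,\tag{11}
$$

with $\Gamma(t,0)=-g(t)/2$. Appendix C shows that $\Gamma(t,\cdot)$ has a unique zero $\lambda(t)$, which has the sign of $t$. Put

$$
V(t)=\int_0^t\lambda(x)\,dx,\qquad I(\delta)=\min\{V(\delta),V(-\delta)\}.\tag{12}
$$

Finally, let $T_\delta=\sup\{S\ge0:|t(S)|\ge\delta\}$ for the flow (7), with $\sup\emptyset=0$. For an admissible initial point, this is finite by Proposition 1.

***Theorem 2:*** Assume (A1)–(A3). Fix an admissible initial point, $\delta\in(0,\delta_0]$, and $T'>T_\delta$. Run (2) with constant step size $\epsilon$, and let $N_\epsilon$ be the first $n\ge T'/\epsilon$ at which $|t_n|\ge\delta$ or $w_n\le0$. Then, as $\epsilon\to0$,

$$
\epsilon^5\log^4(1/\epsilon)\,N_\epsilon\longrightarrow\frac{I(\delta)^4}{256\,\beta}\qquad\text{in probability.}\tag{13}
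$$

The proof is in Appendix E. The theorem says that $T'/\epsilon$ iterations suffice for accuracy $\delta$ with probability tending to one. It also gives the time at which the mean drift first destroys this accuracy.

### D. Discussion of Assumptions and Results

Assumption (A2) says that the Bayes rule is a nondegenerate threshold rule, so the classifier can represent it even when the densities are misspecified. Assumption (A3) covers both the Gaussian smoothing of [1] and the logistic sigmoid of [10]. No concentration of the iterates is assumed.

Theorem 1 gives positive probability for each schedule satisfying (9), and probability near one for small schedules. We do not claim probability one. Theorem 2 is a limit as $\epsilon\to0$ and carries no error bound for a given step size.

## IV. Results for Gaussian Classes

Take the setting of [1]: equal priors, classes $\mathcal N(\pm\theta,1)$ with $\theta>0$, and $K=\phi$. Then $\beta=8\theta\phi(\theta)$. The derivative $g'(t)$ has the sign of $\theta-t\tanh(\theta t)$, so we may take $\delta_0=\max(1,\theta)$.

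With $\alpha=w/\sqrt{1+w^2}$, the smoothed error is [1, eq. (19)]

$$
L=\tfrac12\big[\Phi(-\alpha(\theta-t))+\Phi(-\alpha(\theta+t))\big],
$$

where $\Phi$ is the standard normal distribution function. Differentiation gives

$$
A=\tfrac{\alpha}{2}\big[\phi(\alpha(\theta-t))-\phi(\alpha(\theta+t))\big],\qquad
\operatorname{sign}B=\operatorname{sign}\big(\theta-t\tanh(\alpha^2\theta t)\big).\tag{14}
$$

Thus $B>0$ for $t\in J$. The ratio $A/t$ extends to a positive continuous function of $(\alpha,t)\in(0,1]\times\mathbb R$. It is at most $\sup|\phi'|=\phi(1)$ and equals $\theta\phi(\theta)$ at $(1,0)$.

*The averaged recursion.* Suppose $w_0>0$, $t_0\in J$, and $\epsilon<4/\phi(1)\approx16.5$. By the preceding facts, $\bar w_n$ increases and $|\bar t_n|$ decreases geometrically. Since $B(w,0)>0$ for all $w>0$, we have $\bar w_n\to\infty$. Therefore

$$
\bar t_{n+1}=\big(1-\tfrac12\epsilon\theta\phi(\theta)+o(1)\big)\bar t_n.\tag{15}
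$$

This corrects the bound $\bar t_n\le(1-\gamma)^nt_0$ of [1, eq. (47)], in which $\gamma=\epsilon\alpha_0^3\theta/(2\sqrt{2\pi})$ and $\alpha_0$ is the initial value of $\alpha$. By (15), that bound fails for small $\epsilon$ and $0<t_0\le\delta_0$ whenever $\alpha_0^3>e^{-\theta^2/2}$. The cause is the first line of [1, eq. (46)], where an inequality is multiplied by a negative number without being reversed.

*The stochastic algorithm.* Let $w_0>0$ and $t_0\ne0$. Along the flow, $|t|$ decreases strictly and $d\log|t|/dS\to-\theta\phi(\theta)/2$. For $\delta<|t_0|$, Lemma 2 below shows that the first entrance of $t_n$ into $(-\delta,\delta)$ occurs at time $(T_\delta+o(1))/\epsilon$, in probability. Also, $\partial_\nu\Gamma(0,0)=\phi(\theta)/(16\sqrt\pi)$. Hence, as $\delta\to0$,

$$
T_\delta\sim\frac{2\log(1/\delta)}{\theta\phi(\theta)},\qquad
I(\delta)\sim4\sqrt\pi\,\theta\delta^2,\qquad
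\frac{I(\delta)^4}{256\beta}\sim\frac{\pi^2\theta^3\delta^8}{8\phi(\theta)}.
$$

## V. Links to Other Learning Algorithms

For stochastic approximation with bounded iterates and uniformly sub-Gaussian noise, step sizes of order $o(1/\log n)$ suffice to follow the limiting flow [2]. Theorem 1 shows that the mean drift imposes a polynomially stronger requirement. Divergence of the parameters does not always have this effect. On separable data with logistic loss, stochastic gradient descent converges in direction with a fixed step size [14].

McDermott and Katagiri [13] interpreted the MCE loss as a Parzen estimate of the risk. We use this view in (16) below, where $1/w$ is the bandwidth. Diakonikolas *et al.* [6] learn halfspaces by projected stochastic gradient descent on a sigmoid loss, and Guo *et al.* [8] obtain rates for a recursive smoothed maximum-score estimator. Both works are multidimensional. In both, the parameters are constrained and the designer chooses the bandwidth, whereas (1) determines its own bandwidth.

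Diverging prototypes also occur in learning vector quantization [4]. Kühn *et al.* [11] study a diverging norm together with a noise floor in online softmax classification. These works describe learning curves in high-dimensional models. Buna *et al.* [5] prove a benefit of early stopping for Gaussian mixtures that comes from avoiding interpolation of a finite training set. The deterioration in Theorem 2 has a different cause, since no sample is reused.

## VI. Summary

Under (A1)–(A4) and an admissible initialization, we determined which nonincreasing schedules allow two-mean MCE/GPD on the line to attain the Bayes error. On convergent runs the means separate at the rate $S_n^{1/4}$, and this amplifies the noise in the threshold. The amplification leads to condition (9) and, for small constant step sizes, to the exit time (13). We have not treated several dimensions, learned variances, or hidden Markov models.

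## Appendix A

This appendix gives the basic estimates and proves Proposition 1.

We write $E_n$ and $\Pr_n$ for conditioning on the first $n$ samples, and $\Delta X_n=X_{n+1}-X_n$. Put

$$
\bar\epsilon=\sup_n\epsilon_n,\qquad u_n=1+w_n,\qquad b(w,t)=8(1+w)^3B(w,t).
$$

Positive constants $c,C$ may change from line to line. They may depend on $q_0,q_1,K,\delta_0$, an upper bound for $\bar\epsilon$, and quantities declared fixed. To *restart* at a deterministic time $m$ means to condition on the first $m$ samples and use the schedule $(\epsilon_{m+n})_{n\ge0}$. The value of $h$ for this schedule is at most $\sup_{n\ge m}h_n$.

For $w>0$, a change of variables gives

$$
E\,\psi(y,s)=\frac1w\int\big[\psi(1,s)q_1(t+s/w)+\psi(-1,s)q_0(t+s/w)\big]ds.\tag{16}
$$

***Lemma 1:***

(i) $A$ and $B$ are continuously differentiable on $\{w>0\}$, and $|A-g(t)|\le C/w$. As $w\to\infty$, uniformly on $J$, we have $\partial_tA\to g'(t)$ and $b\to\beta g'(t)/g'(0)$.

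(ii) $b$ is bounded on $[0,\infty)\times J$. There are $\beta_0>0$, $\delta_1\in(0,\delta_0]$, and $W\ge1$ such that $b\ge\beta_0$ on both $[0,\infty)\times[-\delta_1,\delta_1]$ and $[W,\infty)\times J$.

(iii) If $w_n\ge0$ and $t_n\in J$, then $E_n|\Delta w_n|^j\le C\epsilon_n^ju_n^{-j-1}$ for $j=2,4$.

(iv) If $w_n\ge1$ and $t_n\in J$, then $|\Delta w_n|\le C\epsilon_n/u_n$, $\Pr_n(|s|\le1)\ge c/w_n$, and

$$
c\epsilon_n^2w_n\le E_n(\Delta t_n)_+^2\le E_n(\Delta t_n)^2\le C\epsilon_n^2w_n.
$$

*Proof:* By (16),

$$
A=\int K(s)g(t+s/w)\,ds,\qquad B=w^{-2}\int sK(s)g(t+s/w)\,ds.
$$

Since $\int sK=0$, we also have $w^3B=\int s^2K(s)\int_0^1g'(t+as/w)\,da\,ds$. Part (i) follows from (A1), (A3), and dominated convergence.

Part (i) gives the bounds in (ii) on $[W,\infty)\times J$ for large $W$. On $[0,W]\times J$ the function $B$ is continuous, and $B(w,0)=\int xg(x)K(wx)\,dx>0$. Compactness completes (ii).

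For $w_n\le1$, part (iii) follows from $Ex^4<\infty$. For $w_n\ge1$, write $\Delta w_n=2\epsilon_nysK(s)/w_n$ and use (16). This gives (iii) and the first bound in (iv). The other bounds in (iv) also follow from (16). For the lower bounds, note that the set of $s\in[-1,1]$ with $t_n+s/w_n\in J$ has length at least $\min(1,\delta_0)$. ∎

*Proof of Proposition 1:* For $x\neq0$, the product $g(x)[\ell(w(x-t))-\ell(-wt)]$ has the sign of $w$. By (3), $L(w,t)$ is therefore smaller than

$$
(1-\ell(-wt))P_1+\ell(-wt)P_0
$$

exactly when $w>0$. Thus (4) implies $w_0>0$, and the converse holds for equal priors.

We claim that on the sublevel set $\{L\le L(w_0,t_0)\}$, $w$ is bounded away from zero and $t$ is bounded. Otherwise there is a sequence in this set of one of two kinds:

- $w\to0$, and $wt$ converges in $[-\infty,\infty]$;
- $w$ stays away from zero, and $t\to\infty$ or $t\to-\infty$.

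In both cases $\ell(w(x-t))$ tends to a limit independent of $x$. Then $L$ tends to a convex combination of $P_0$ and $P_1$, which contradicts (4).

Along the flow, $dL/dS=-2B^2-A^2/2\le0$. The flow thus stays in the sublevel set, where its velocity is bounded, and it exists for all time. Put $Q=w^2/4-t^2$. Then

$$
\frac{dQ}{dS}=wB+tA=w\int xg(x)K(w(x-t))\,dx>0.
$$

(Testing the gradient against the Bayes rule is also how stationary points are controlled in [6].) If $Q$ were bounded, the orbit would stay in a compact subset of $\{w>0\}$. There $dQ/dS\ge c$, a contradiction. Hence $w\to\infty$. Now $dt/dS=-g(t)/2+o(1)$ with $t$ bounded, and (A2) gives $t\to0$. This proves (a).

For (b), choose $W'\ge W$ so that $\partial_tA\ge c$ on $[W',\infty)\times J$ and $\pm A(w,\pm\delta_0)>0$ for $w\ge W'$. By (a) and the convergence of Euler's method, (6) enters this region when $\epsilon$ is small. If also $\epsilon\sup|g'|<2$, the map $t\mapsto t-\epsilon A/2$ is increasing and sends $J$ into $J$. Since $B>0$ there, the region is invariant, and in it

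$$
\Delta\bar w_n\ge c\epsilon\bar w_n^{-3},\qquad |\bar t_{n+1}|\le(1-c\epsilon)|\bar t_n|+C\epsilon/\bar w_n.
$$

So $\bar w_n\to\infty$ and $\bar t_n\to0$. Lemma 1(i) then gives $\Delta(\bar w_n^4)\to\beta\epsilon$. ∎

***Lemma 2:*** Fix an admissible point, the flow starting there, and $T,\rho>0$. There are a neighborhood $\mathcal O$ of the point and a constant $C$ with the following property. For every start in $\mathcal O$, with probability at least $1-C\bar\epsilon$, the iterate $(w_n,t_n)$ is within $\rho$ of $(w(S_n),t(S_n))$ for all $n$ with $S_n\le T+1$.

*Proof:* We may assume that $\bar\epsilon$ is small, and that the $\rho$-neighborhood of the orbit segment lies in a compact convex subset of $\{w>0\}$. On this subset the vector field is Lipschitz and the increments (2) are $O(\epsilon_n)$. Stop when the distance first exceeds $\rho$.

Over the indicated range, the stopped martingale part of (2) has second moment at most $C\sum\epsilon_n^2\le C\bar\epsilon$. The discrete Gronwall inequality bounds the distance by a constant times the sum of the initial distance, $\bar\epsilon$, and the maximal norm of this martingale. Doob's inequality gives the claim. ∎

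## Appendix B

This appendix describes the mean drift and proves Theorem 1(c).

***Lemma 3:*** Let $w_0\ge0$, and let $\tau$ be a stopping time such that $w_n\ge0$ and $t_n\in J$ for $n<\tau$. For $n\le\tau$,

$$
u_n^4=u_0^4+\sum_{k<n}\epsilon_kb(w_k,t_k)+M_n+\sum_{k<n}R_k.\tag{17}
$$

Here $R_k\ge0$ and $E_kR_k\le C\epsilon_k^2/u_k$, and $R_k\le C\epsilon_k^2$ when $w_k\ge1$. The process $M_n$, stopped at $\tau$, is a martingale. It satisfies $M_n=o(S_n)$ almost surely, and for every $\rho>0$,

$$
\Pr\Big(\sup_n\frac{|M_n|}{1+S_n}>\rho\Big)\le\frac{C\bar\epsilon u_0^3}{\rho^2}.\tag{18}
$$

*Proof:* Put $M_0=0$, and for $k<\tau$ set

$$
\Delta M_k=4u_k^3(\Delta w_k-E_k\Delta w_k),\qquad R_k=u_{k+1}^4-u_k^4-4u_k^3\Delta w_k.
$$

This gives (17). Convexity and the binomial formula give $0\le R_k\le C(u_k^2|\Delta w_k|^2+|\Delta w_k|^4)$. Lemma 1 yields the stated bounds on $R_k$.

Taking expectations in (17), we get $Eu_{n\wedge\tau}^4\le u_0^4+CS_n$. By Lemma 1(iii) and Jensen's inequality,

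$$
E(\Delta M_k)^2\le C\epsilon_k^2E[u_k^3;k<\tau]\le C\epsilon_k^2u_0^3(1+S_k)^{3/4}.
$$

The martingale $\widetilde M_n=\sum_{k<n}\Delta M_k/(1+S_{k+1})$ therefore satisfies

$$
\sup_nE\widetilde M_n^2\le C\bar\epsilon u_0^3\sum_k\epsilon_k(1+S_{k+1})^{-5/4}\le C\bar\epsilon u_0^3.
$$

It converges almost surely, and Kronecker's lemma gives $M_n=o(S_n)$. Summation by parts gives $|M_n|\le2(1+S_n)\sup_k|\widetilde M_k|$. Doob's inequality now proves (18). ∎

*Proof of Theorem 1(c):* On $\Omega^*$ the iterates eventually remain in $[0,\infty)\times[-\delta_1,\delta_1]$. By restarting at each integer time, it suffices to work on $\Omega^*\cap\{\tau=\infty\}$, where $\tau$ is the exit time from this set.

On this event, (17) and Lemma 1(ii) give $\liminf u_n^4/S_n\ge\beta_0$. Hence $\sum_kE_kR_k/(1+S_{k+1})<\infty$. A series of nonnegative adapted variables converges almost surely on the event where the series of their conditional expectations converges. So $\sum_kR_k/(1+S_{k+1})<\infty$, and Kronecker's lemma gives $\sum_{k<n}R_k=o(S_n)$.

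Finally, $b(w_k,t_k)\to\beta$ by Lemma 1(i). Thus (17) gives $u_n^4/S_n\to\beta$. ∎

***Lemma 4:*** Suppose that $w_0\ge W+1$, $|t_0|<\delta\le\delta_0$, and $\bar\epsilon$ is sufficiently small. There is a stopping time $\tau$ such that, for $n<\tau$,

$$
|t_n|<\delta,\qquad w_n\ge w_0-1,\qquad c(1+S_n)^{1/4}\le w_n\le Cu_0(1+S_n)^{1/4}.\tag{19}
$$

Outside an event of probability at most $C\bar\epsilon u_0^3$, we have $\tau=\inf\{n:|t_n|\ge\delta\}$.

*Proof:* Let $\tau'$ be the first $n$ with $|t_n|\ge\delta$ or $w_n<w_0-1$, and apply Lemma 3 with $\tau'$. Let $\tau''$ be the first $n$ with $|M_n|>\min(1,\beta_0/2)(1+S_n)$. Put $\tau=\tau'\wedge\tau''$.

For $n\le\tau'$ and $n<\tau''$, (17) gives

$$
u_0^4-1+\tfrac12\beta_0S_n\le u_n^4\le u_0^4+C(1+S_n).
$$

Together with $w_n\ge1$ for $n<\tau$, this proves (19).

For the same range of $n$ we have $u_n>0$, because $|\Delta w_k|\le C\bar\epsilon\le1$ for $k<\tau'$. Since $u_0^4-1\ge(u_0-1)^4$, it follows that $w_n\ge w_0-1$. So on $\{\tau''=\infty\}$, a finite $\tau'$ must be caused by the threshold. The probability of $\{\tau''<\infty\}$ is bounded by (18). ∎

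## Appendix C

This appendix gives the exponential estimates for the threshold. From (11),

$$
\Gamma(t,\nu)=\frac12\int_0^1\!\!\int K(s)\big[q_0(t)e^{a\nu K(s)/2}-q_1(t)e^{-a\nu K(s)/2}\big]ds\,da.
$$

For $t$ in a neighborhood of $J$, this function is continuously differentiable, has $\partial_\nu\Gamma>0$, and tends to $\pm\infty$ as $\nu\to\pm\infty$. Its zero $\lambda(t)$ is therefore unique and continuously differentiable.

Since $\Gamma(t,0)=-g(t)/2$, the mean value theorem gives $c\le\lambda(t)/t\le C$ on $J\setminus\{0\}$. Consequently, for $t\in J$ and $0\le r\le1$,

$$
ct^2\le V(t)\le Ct^2,\qquad \lambda(t)\Gamma(t,r\lambda(t))\le-c(1-r)t^2.\tag{20}
$$

Extend $\lambda$ from $J$ to a compactly supported $C^1$ function with $t\lambda(t)\ge0$. Then $V,V',V''$ are bounded on $\mathbb R$. For $\delta\le\delta_0$, we have $V(t)\ge I(\delta)$ whenever $|t|\ge\delta$.

***Lemma 5:*** Fix $r_0>0$ and a function $U\in C^2(\mathbb R)$ with $U',U''$ bounded. Suppose that $t_n\in J$, $w_n\ge1$, $z>0$, and $r=z\epsilon_nw_n\le r_0$. Then, uniformly,

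$$
E_ne^{z\Delta U(t_n)}=1+z\epsilon_n\Big[U'(t_n)\Gamma\big(t_n,rU'(t_n)\big)+O(\epsilon_nw_n+1/w_n)\Big].\tag{21}
$$

*Proof:* Drop the index $n$. By (2), $|z\Delta U|\le CrK(s)$ and

$$
z\Delta U=-\tfrac12yrU'(t)K(s)+O\big(r\epsilon wK(s)^2\big).
$$

Apply (16) to $e^{z\Delta U}-1$. Replacing $q_j(t+s/w)$ by $q_j(t)$ changes the integrand by $O(r|s|K(s)/w)$. Replacing the exponent by its leading term changes it by $O(r\epsilon wK(s)^2)$. The remaining integral is $rU'(t)\Gamma(t,rU'(t))$. Since $r/w=z\epsilon$, this is (21). ∎

***Lemma 6:*** Fix $v>0$ and $\rho\in(0,1)$. There are $\chi\in(0,1/e)$ and $C$ with the following property. Let $z_n>0$ be deterministic, and put $Y_n=\exp(z_n(V(t_n)-v))$. Whenever $t_n\in J$ and

$$
z_n\epsilon_nw_n\le1-\rho,\qquad \epsilon_nw_n\le\chi,\qquad w_n\ge1/\chi,\qquad 0\le\Delta z_n\le\chi z_n\epsilon_n,\tag{22}
$$

we have

$$
E_nY_{n+1}\le Y_n+d_n,\qquad d_n=Cz_n\epsilon_ne^{-(1-\rho)vz_n}.\tag{23}
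$$

*Proof:* The change from $z_n$ to $z_{n+1}$ multiplies $Y_{n+1}$ by at most $\exp(\chi z_n\epsilon_n\sup V)$. By (20), (21), and $1+x\le e^x$,

$$
E_nY_{n+1}\le Y_n\exp\big(z_n\epsilon_n[-c\rho t_n^2+C\chi]\big),
$$

with $c,C$ independent of $\chi$.

If $V(t_n)\ge\rho v$, then $t_n^2\ge c\rho v$, and the bracket is negative for small $\chi$. Otherwise $Y_n\le e^{-(1-\rho)vz_n}$. In that case the exponential factor is at most $1+Cz_n\epsilon_n$, because $z_n\epsilon_n\le1/w_n\le1$. ∎

Suppose that the hypotheses of Lemma 6 hold for $n<\zeta$, where $\zeta$ is a stopping time bounded by a deterministic $N\le\infty$. If $\sum_{n<N}d_n<\infty$, then $Y_{n\wedge\zeta}+\sum_{n\le k<N}d_k$ is a nonnegative supermartingale. It is almost surely bounded, and its maximal inequality gives

$$
\Pr\big(V(t_n)\ge v\text{ for some finite }n\le\zeta\big)\le Y_0+\sum_{n<N}d_n.\tag{24}
$$

## Appendix D

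This appendix completes the proof of Theorem 1.

*Part (b).* We prove the bound uniformly over starts in a neighborhood $\mathcal O$ of the given admissible point. By enlarging $C$, we may assume that $h$ is small. Note that $\bar\epsilon\le h$.

Take $v=I(\delta_0)$, $\rho=1/2$, and the corresponding $\chi$ from Lemma 6. By Proposition 1, there is a $T$ with

$$
w(T)>\max(W,1/\chi)+1,\qquad V(t(T))<v/2.
$$

Let $m$ be the first index with $S_m\ge T$. By Lemma 2, with probability at least $1-Ch$, the point $(w_m,t_m)$ satisfies the same inequalities and $w_m\le C$. Restart there, and take $\tau$ from Lemma 4 with $\delta=\delta_0$.

Set $z_n=D\log(1/\chi+S_n)$, where $D=c_1/h$. For $n<\tau$, (19) gives $\epsilon_nw_n\le Ch$ and $z_n\epsilon_nw_n\le Cc_1$. Also $\Delta z_n\le D\chi\epsilon_n\le\chi z_n\epsilon_n$. So (22) holds if $c_1$ is a small fixed constant and $h$ is small.

We have $Y_0\le e^{-Dv/2}$. Once $Dv/2\ge3$,

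$$
\sum_nd_n\le CDe^{-(Dv/2-3)}\sum_n\epsilon_n(1/\chi+S_n)^{-2}\le CDe^{-Dv/2}.
$$

Both bounds are $O(h)$. By (24) and Lemma 4, $\Pr(\tau=\infty)\ge1-Ch$.

It remains to show that $t_n\to0$ almost surely on $\{\tau=\infty\}$. Let $v>0$ now be arbitrary, keep $\rho=1/2$, and put $z_n=(8/v)\log(e+S_n)$. Since $h_n\to0$ and $S_n\to\infty$, (19) shows that (22) holds for $n_0\le n<\tau$, with $n_0$ deterministic. The terms $d_n=Cz_n\epsilon_n(e+S_n)^{-4}$ are summable.

The supermartingale of Appendix C, started at $n_0$, shows that $Y_n$ is almost surely bounded on $\{\tau=\infty\}$. Since $z_n\to\infty$, it follows that $\limsup V(t_n)\le v$. Letting $v\to0$ along a sequence gives $t_n\to0$. By (19), $w_n>0$ throughout, and (b) is proved.

*Sufficiency in part (a).* Since $h_n\to0$, we can choose $m$ so large that (b), restarted at $m$ anywhere in $\mathcal O$, gives convergence with probability at least $1/2$.

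By (A3), the increments (2) tend to zero as $|x|\to\infty$, uniformly on compact subsets of $\{w>0\}$. So $(w_m,t_m)\in\mathcal O$ if the first $m$ observations are all large enough in absolute value. This event has positive probability, because $q_0+q_1\ge|g|>0$ away from the origin.

*Necessity in part (a).* Let the steps be nonincreasing, and suppose that $\Pr(\Omega^*)>0$ for some initial point. Put $\omega_n=(\beta S_n)^{1/4}$. By part (c), almost surely on $\Omega^*$,

$$
\omega_k/2\le w_k\le2\omega_k\tag{25}
$$

for all large $k$. For $N/2\le k<N$, monotonicity gives $\epsilon_k\ge\epsilon_N$ and $S_k\ge S_N/2$. For these $k$, (25) therefore implies

$$
\epsilon_kw_k\ge\epsilon_N\omega_N/4,\qquad w_k\le CN^{1/4}.\tag{26}
$$

We first show that $\epsilon_N\omega_N\to0$. Otherwise $\epsilon_N\omega_N\ge c$ for infinitely many $N$. By (26) and Lemma 1(iv), there is then a $c_2>0$ such that, almost surely on $\Omega^*$ and for all large such $N$,

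$$
\sum_{N/2\le k<N}{\Pr}_k(|\Delta t_k|\ge c_2)\ge cN^{3/4}.
$$

Lévy's conditional Borel–Cantelli lemma gives $|\Delta t_k|\ge c_2$ infinitely often. This contradicts $t_k\to0$.

Now suppose that (9) fails. Then $\epsilon_N\ge cN^{-1/5}(\log N)^{-4/5}$ along an infinite sequence, to which we restrict $N$. Since $S_N\ge N\epsilon_N$, there is a constant $D$ such that $\epsilon_N\omega_N/4\ge1/z$, where $z=D\log N$.

Fix a small $\delta\le\min(\delta_0,1/(6D))$, and put $m=\lceil N/2\rceil$. Let $\zeta_N$ be the first $k\ge m$ at which $|t_k|>\delta$, or (25) fails, or $k=N$. For large $N$ and $m\le k<\zeta_N$, we have

$$
z\epsilon_kw_k\ge1,\qquad |A(w_k,t_k)|\le C(\delta+1/w_k),\qquad |\Delta t_k|\le C\epsilon_k\omega_k\le\delta.
$$

The inequality $e^x\ge1+x+x_+^2/2$ and Lemma 1(iv) give

$$
E_ke^{z\Delta t_k}\ge1+z\epsilon_k\big(cz\epsilon_kw_k-|A|/2\big)\ge1+c'z\epsilon_k
$$

with $c'>0$, provided that $\delta$ is small and $N$ is large. Thus $E_k\Delta(e^{zt_k})\ge c'z\epsilon_Ne^{-z\delta}$.

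The sum of $\Delta(e^{zt_k})$ over $m\le k<\zeta_N$ is at most $e^{2z\delta}$. Taking expectations and applying Markov's inequality,

$$
\Pr(\zeta_N=N)\le\frac{Ce^{3z\delta}}{zN\epsilon_N}\le CN^{1/2-4/5}\to0.
$$

But almost surely on $\Omega^*$, we have $\zeta_N=N$ for all large $N$. Fatou's lemma gives $\Pr(\Omega^*)=0$, a contradiction. ∎

## Appendix E

This appendix proves Theorem 2. Write $I=I(\delta)$, and define

$$
w_*=\frac{I}{4\epsilon\log(1/\epsilon)},\qquad N_*=\frac{w_*^4}{\beta\epsilon}.
$$

Then $\epsilon w_*\to0$ and $e^{-I/(\epsilon w_*)}=\epsilon^4$. We must show that $N_\epsilon/N_*\to1$ in probability.

Fix $a>1$ and put $N_j=\lceil a^{4j}N_*\rceil$. Choose $\rho\in(0,1)$ with $a(1-\rho)^2>1$, and take $\chi$ from Lemma 6 with $v=I$. Choose $T\ge T'$ such that

$$
w(T)>\max(W,1/\chi)+1,\qquad V(t(T))<I/2.
$$

On the compact interval $[T',T+1]$, the flow has $|t|<\delta$ and $w>0$. Let $m=\lceil T/\epsilon\rceil$. By Lemma 2, with probability tending to one, $N_\epsilon>m$, and $(w_m,t_m)$ satisfies the displayed inequalities and $w_m\le C$.

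Restart at $m$ and take $\tau$ from Lemma 4. All estimates below are uniform over these starting points. Since $m=o(N_*)$ and $a>1$ is arbitrary, it suffices to prove that $\Pr(N_{-2}<\tau\le N_3)\to1$.

*Step 1: the separation.* We claim that

$$
w_*^{-4}\max_{n\le\tau\wedge N_3}|u_n^4-\beta\epsilon n|\to0\quad\text{in probability.}\tag{27}
$$

For $n<\tau$, Lemma 1 gives

$$
E_n\Delta(t_n^2)=-\epsilon t_nA+E_n(\Delta t_n)^2\le\epsilon\big[-ct_n^2+C(\epsilon w_n+1/w_n)\big].
$$

Summing and using (19), we obtain

$$
E\sum_{n<\tau\wedge N_3}\epsilon\,(t_n^2+1/w_n)\le C+C\sum_{n<N_3}\epsilon\big[\epsilon w_*+(1+\epsilon n)^{-1/4}\big]=o(w_*^4).
$$

By Lemma 1(i) and (ii), for each $\eta>0$ we have $|b-\beta|\le\eta+C_\eta(t^2+1/w)$ on $[W,\infty)\times J$. Hence

$$
E\sum_{n<\tau\wedge N_3}\epsilon\,|b(w_n,t_n)-\beta|=o(w_*^4).
$$

In (17), the sum of the $R_k$ is at most $C\epsilon^2N_3=o(w_*^4)$. By (18), the maximum of $|M_n|$ over $n\le N_3$ is $o(w_*^4)$ in probability. This proves (27).

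*Step 2: no early exit.* Let $\zeta$ be the minimum of $\tau$, $N_{-2}$, and the first $n$ with $w_n>w_*/a$. By (27), $\zeta=\tau\wedge N_{-2}$ with probability tending to one.

Take the constant sequence $z_n=z=a(1-\rho)/(\epsilon w_*)$. For small $\epsilon$, (22) holds for $n<\zeta$. By (24),

$$
\Pr(|t_\zeta|\ge\delta)\le e^{-zI/2}+Cz\epsilon N_{-2}\,\epsilon^{4a(1-\rho)^2}.
$$

This tends to zero, because $z\to\infty$, $z\epsilon N_{-2}=O(\epsilon^{-4})$, and $a(1-\rho)^2>1$. Lemma 4 now gives $\Pr(\tau\le N_{-2})\to0$.

*Step 3: no late exit.* Suppose first that $I=V(\delta)$. Since $\int_{-\delta}^{\delta}\max(\lambda,0)=I$, there is a $U\in C^2(\mathbb R)$ with $U',U''$ bounded such that

$$
U'>\max(\lambda,0)\ \text{ on }[-\delta,\delta],\qquad U(-\delta)=0,\qquad I':=U(\delta)<aI.
$$

If instead $I=V(-\delta)$, choose $U'<\min(\lambda,0)$, $U(\delta)=0$, and $I':=U(-\delta)<aI$. In both cases $0\le U\le I'$ on $[-\delta,\delta]$. Since $\Gamma(t,\cdot)$ is strictly increasing and vanishes at $\lambda(t)$, compactness gives

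$$
U'(t)\Gamma(t,rU'(t))\ge c\qquad\text{for }|t|\le\delta,\ 1\le r\le a^3.\tag{28}
$$

Now put $z=1/(a\epsilon w_*)$. Let $\zeta$ be the first $n\ge N_2$ at which $n\ge\tau$, or $w_n\notin[aw_*,a^4w_*]$, or $n=N_3$. For $N_2\le n<\zeta$ we have $1\le z\epsilon w_n\le a^3$. For small $\epsilon$, (21) and (28) therefore give

$$
E_n\Delta\big(e^{zU(t_n)}\big)\ge cz\epsilon.
$$

For the same $n$, (2) gives $zU(t_{n+1})\le zI'+C$. Summing over $N_2\le n<\zeta$, we get $cz\epsilon E(\zeta-N_2)\le Ce^{zI'}$. Hence

$$
\Pr(\zeta=N_3)\le\frac{Ce^{zI'}}{z\epsilon(N_3-N_2)}\le C\epsilon^{\,4-4I'/(aI)}\log^3(1/\epsilon)\to0.
$$

By (27), the event $\{\tau>N_3,\ \zeta<N_3\}$ also has probability tending to zero. Thus $\Pr(\tau>N_3)\to0$, which completes the proof. ∎

## References

[1] M. Afify, X. Li, and H. Jiang, "Statistical analysis of minimum classification error learning for Gaussian and hidden Markov model classifiers," *IEEE Trans. Audio, Speech, Lang. Process.*, vol. 15, 2007, doi:10.1109/TASL.2007.903304.

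[2] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Math., vol. 1709. Springer, 1999, pp. 1–68.

[3] N. Bershad, J. Shynk, and P. Feintuch, "Statistical analysis of the single-layer backpropagation algorithm: Part I, mean weight behavior," *IEEE Trans. Signal Process.*, vol. 41, pp. 573–582, 1993.

[4] M. Biehl, A. Ghosh, and B. Hammer, "Dynamics and generalization ability of LVQ algorithms," *J. Mach. Learn. Res.*, vol. 8, pp. 323–360, 2007.

[5] A. Buna, S. X. Liu, and P. Rebeschini, "Minimax optimal early-stopped gradient descent for Gaussian mixture classification," arXiv:2608.06250, 2026.

[6] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis, "Learning halfspaces with Massart noise under structured distributions," in *Proc. COLT*, 2020, arXiv:2002.05632.

[7] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.

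[8] J. Guo, Y. Wang, W. Xue, Y. Zhao, and J.-F. Zhang, "Binary identification of FIR systems under nonstationary noise with unknown distributions," arXiv:2612.39257, 2026.

[9] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, pp. 502–525, 1982.

[10] B.-H. Juang and S. Katagiri, "Discriminative learning for minimum error classification," *IEEE Trans. Signal Process.*, vol. 40, no. 12, pp. 3043–3054, 1992.

[11] M. Kühn, Y. Thelge, and B. Rosenow, "A boundary-layer mechanism for one-third scaling in online softmax classification," arXiv:2605.22341, 2026.

[12] H. J. Kushner, "Asymptotic behavior of stochastic approximation and large deviations," Brown Univ., LCDS Rep. 83-1, 1983.

[13] E. McDermott and S. Katagiri, "Classification error from the theoretical Bayes classification risk," in *Proc. ICSLP*, 2002.

[14] M. S. Nacson, N. Srebro, and D. Soudry, "Stochastic gradient descent on separable data: Exact convergence with a fixed learning rate," in *Proc. AISTATS*, 2019, arXiv:1806.01796.

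[15] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971, pp. 233–257.
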